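# The price of model robustness in feedback stabilization under quantum non-demolition measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Liang and Amini stabilize a target subspace with a simplified filter that needs neither the free Hamiltonian nor the phases of the control Hamiltonian. We determine how much time such ignorance can cost. Consider $N$-level systems under quantum non-demolition (QND) measurements, with bounded operators, one bounded control, and a target whose signal is approximately known and separated from the other signals. Suppose that a controller knowing the model can stabilize the target in mean with time constant $T\ge1$. We give a single controller, independent of the Hamiltonians, of $N$ and of $T$, whose time constant is $O(NT^2)$.

This order is optimal for large $N$ and $T\ge C_0\log N$. We construct systems sharing the measurement and the moduli of all entries of the control Hamiltonian, on which every causal controller has worst-case time constant $\Omega(NT^2)$. The bound applies to every simplified-filter feedback designed from these data. If unmonitored dissipation may violate the QND condition, the cost can be exponential in $N$.

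## 1 Introduction

A continuously monitored quantum system is described by a stochastic master equation [3]. Under QND measurements, its state collapses onto a random eigenspace of the measurement operators. Hamiltonian feedback can select the eigenspace [8, 20].

In practice the model is uncertain and the full filter is too large to integrate in real time. Robustness to initial states and parameters is studied in [16, 18]. Following a proposal of Cardona, Sarlette and Rouchon [8], Liang and Amini [15] obtain almost sure exponential stabilization from a filter that keeps only populations. It contains no free Hamiltonian. The control Hamiltonian is replaced by a matrix $\Gamma$, usually built from the squared moduli of its entries. Liang and Dong [17] extend this design to time-varying perturbations. Other reductions use projection filters [2] or dispense with state estimation [13]; see the review [19].

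The sample Lyapunov exponents in [15] are bounded in terms of the measurement data, and the bounds are the same for the full and the simplified filter. By this criterion, discarding the Hamiltonians costs nothing. However, a Lyapunov exponent does not record how long it takes to find the target. To our knowledge, no earlier work compares this time with the best time available when the model is known.

This paper makes that comparison under the QND, boundedness and separation assumptions **A1**–**A3** below. Let $T\ge1$ be a time constant achievable with knowledge of the model.

- One controller, which knows neither Hamiltonian, has time constant $O(NT^2)$ (Theorem 3.1).
- For $N\ge41$ and $T\ge C_0\log N$, no controller improves this order in the worst case, even if it knows the measurement and all the moduli used to build $\Gamma$ (Theorem 4.1). For $N=2^n$, a time of order $n$ can thus become a time of order $n^22^n$.
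- With non-QND dissipation, no polynomial bound in $N$ and $T$ holds (Proposition 5.1). Exponential costs are also known for learning to control classical linear systems [21].

The upper bound is in the spirit of two facts about random walks: hitting times are bounded by volume times resistance [9], and lifting gives at most a quadratic speed-up [10]. The lower bound combines the averaging argument of quantum search [4] with a sum rule of Bode–Fano type [5, 12]. Related work shows that Hamiltonian search needs precise control [7], and that an unknown frequency can be searched with a Grover speed-up when arbitrary sensor operations are available [1]. In our examples the sum rule excludes such a speed-up.

Section 2 presents the model and a sequential test. Section 3 proves the upper bound and Section 4 the lower bound. Section 5 gives the dissipative example, and Section 6 concludes.

**Notations.** The identity is $\mathbf I$ and the adjoint of $A$ is $A^*$. The operator and Hilbert–Schmidt norms are $\|A\|$ and $\|A\|_2$, and $|\cdot|$ is the Euclidean norm on $\mathbb R^m$. We set $[m]=\{1,\dots,m\}$. Positive constants $c,C$ may change from line to line. In Sections 2 and 3 they depend only on $m$ and $\ell$.

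## 2 Stochastic dynamical model

On a finite-dimensional Hilbert space $\mathcal H$, consider

$$
\begin{aligned}
d\rho={}&-i[H_0+uH_1,\rho]\,dt+\sum_k\Big(L_k\rho L_k^*-\tfrac12\{L_k^*L_k,\rho\}\Big)dt\\
&+\sum_{k\in[m]}\sqrt{\eta_k}\Big(L_k\rho+\rho L_k^*-\mathrm{Tr}\big((L_k+L_k^*)\rho\big)\rho\Big)dW_k,\\
dY_k={}&dW_k+\sqrt{\eta_k}\,\mathrm{Tr}\big((L_k+L_k^*)\rho\big)dt,\qquad k\in[m],
\end{aligned}\tag{1}
$$

where

- $H_0$ and $H_1$ are the free and control Hamiltonians, and $u(t)\in[-1,1]$;
- the first $m$ of the finitely many channels $L_k$ are monitored, with efficiencies $\eta_k\in(0,1]$, and any others have $\eta_k=0$;
- $Y$ is the measurement record and $W$ is an $m$-dimensional Wiener process.

The parameters $\omega$ and $\gamma_k$ of [15] are absorbed into the operators. A *system* $\Sigma$ consists of these operators and efficiencies together with the projection $P\notin\{0,\mathbf I\}$ onto a target subspace. We write $P^\perp=\mathbf I-P$ and

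$$
\mathcal A_u(X)=i[H_0+uH_1,X]+\sum_k\Big(L_k^*XL_k-\tfrac12\{L_k^*L_k,X\}\Big).
$$

Fix $m$, a nominal target signal $\hat a\in\mathbb R^m$ and a tolerance $\ell>0$. A system is *admissible* if it satisfies the following assumptions.

**A1:** $H_0$, $P$ and all $L_k$ are diagonal in an orthonormal basis $\mathscr B=\{\phi_n\}$.

**A2:** $\|H_0\|\le1$, $\|H_1\|\le1$ and $\sum_k\|L_k\|^2\le1$.

**A3:** The signals $a_n=\big(2\sqrt{\eta_k}\,\mathrm{Re}\langle\phi_n,L_k\phi_n\rangle\big)_{k\in[m]}$ satisfy $|a_n-\hat a|\le\ell$ if $P\phi_n=\phi_n$, and $|a_n-\hat a|\ge3\ell$ otherwise.

Assumption **A1** is the QND condition, **A2** fixes the unit of time, and **A3** allows errors in the efficiencies and couplings.

### 2.1 Preliminary notions: controllers and time constants

A *controller* $\kappa$ gives $u$ as a progressively measurable functional of $Y$ and of an independent random seed. Its memory and computing power are unrestricted. Every bounded feedback computed from a full, simplified or adaptive filter has this form, once its amplitude is absorbed into $H_1$. Appendix A recalls the construction of the closed loop.

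**Definition 2.1.** Let $F(t)=\mathbb E\,\mathrm{Tr}(P\rho(t))$. The *time constant* of $\kappa$ on $\Sigma$ is

$$
\mathsf T(\kappa,\Sigma)=\inf\big\{T>0:\ 1-F(t)\le2e^{-t/T}\text{ for all }t\ge0\text{ and all }\rho(0)\big\}.
$$

### 2.2 Open-loop dynamics: a sequential test

A *test* applies $u=0$ until the time

$$
\tau=\inf\{t\ge0:\ |Y(t)-\hat at|\ge h+2\ell t\},\qquad h=\frac{m\log(4m)}{2\ell}.
$$

Time and record are counted from the start of the test. With the propagator $K$ and the reference expectation $\mathbb E_0$ of Appendix A, define the positive maps

$$
\mathcal T_\delta(X)=\mathbb E_0\big[e^{\delta\tau}\mathbf 1_{\{\tau<\infty\}}K(\tau)^*XK(\tau)\big],\qquad \mathcal T=\mathcal T_0 .
$$

**Lemma 2.2.** *For an admissible system, the following hold.*

1. *In the basis $\mathscr B$, $\mathcal T(X)_{ij}=t_{ij}X_{ij}$ with $|t_{ij}|^2\le t_{ii}t_{jj}$. Moreover, $t_{nn}\le1/2$ for target indices and $t_{nn}=1$ otherwise.*
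2. *$(\mathcal T_\delta-\mathcal T)(\mathbf I)\le C\delta\,\mathbf I$ for $0\le\delta\le c$.*

*Proof.* For $u=0$ the propagator is diagonal, $K=\mathrm{diag}(k_n)$. By Girsanov's theorem, under the law $\mathbb P_n$ with density process $|k_n|^2$, the process $\beta(t)=Y(t)-a_nt$ is a Wiener process. Hence $t_{ij}=\mathbb E_0[\mathbf 1_{\{\tau<\infty\}}\overline{k_i(\tau)}k_j(\tau)]$ and $t_{nn}=\mathbb P_n(\tau<\infty)$. The bound on $|t_{ij}|$ is the Cauchy–Schwarz inequality.

The formula for crossing a line, applied to each coordinate, gives

$$
\mathbb P_n\big(\exists r:\ |\beta(r)|\ge p+qr\big)\le2m\,e^{-2pq/m},\qquad p,q>0 .
$$

For a target index, $\tau<\infty$ implies $|\beta(\tau)|\ge h+\ell\tau$, so $t_{nn}\le1/2$. Taking $p=\ell t/2$ and $q=\ell/2$ also gives $\mathbb P_n(t<\tau<\infty)\le2me^{-\ell^2t/(2m)}$.

For any other index, $\tau>t$ implies $|\beta(t)|>\ell t-h$, so $\mathbb P_n(\tau>t)\le Ce^{-ct}$ and $t_{nn}=1$. These uniform exponential tails give the second assertion. ∎

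## 3 Feedback stabilization without knowledge of the Hamiltonians

A *routine* is a controller run for a bounded, possibly random, duration. It uses a fresh seed and only the record produced while it runs. Its action on observables is the positive unital map $\mathcal R(X)=\mathbb E_0[K^*XK]$, where $K$ is its final propagator. The associated *switching controller* starts with a test. Whenever a test ends, it runs the routine and starts a new test.

Let $\kappa_0$ be the switching controller with the following routine.

> Draw $v\in\{0,1\}$ and $\theta\in[0,1/15]$ uniformly and independently. Apply $u=v$ for time $\theta$.

Switching on a drive when the target looks unlikely goes back to [20], and random drives are used in [8]. The controller $\kappa_0$ depends only on $m,\hat a,\ell$.

**Theorem 3.1.** *Let $\Sigma$ be admissible, of dimension at most $N$, and let $T\ge1$. Suppose that for each initial state there are a controller and a time $t\le2T$ with $F(t)\ge1/2$. This holds in particular if $\mathsf T(\kappa,\Sigma)\le T$ for some $\kappa$. Then*

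$$
\mathsf T(\kappa_0,\Sigma)\le C\,NT^2,
$$

*where $C$ depends only on $m$ and $\ell$.*

The proof has two steps.

1. The time constant is bounded in terms of the mean number of tests.
2. The mean number of tests is the expectation of an observable. If this observable is large, no controller can decrease it quickly.

### 3.1 From the number of tests to the time constant

Set $\Phi=\mathcal T\circ\mathcal R$. The probability that at least $k$ tests end is $\mathrm{Tr}(\Phi^k(\mathbf I)\rho(0))$.

**Lemma 3.2.** *Consider an admissible system and a routine of duration at most $d$. If $X=\sum_{k\ge0}\Phi^k(\mathbf I)$ converges, the switching controller has time constant at most $C(1+d)\|X\|$.*

*Proof.* Put $x=\|X\|\ge1$ and $\Phi_\delta=e^{\delta d}\,\mathcal T_\delta\circ\mathcal R$, with $\delta=c/((1+d)x)$. The map $\Phi_\delta-\Phi$ is positive. For small $c$, Lemma 2.2 gives $(\Phi_\delta-\Phi)(\mathbf I)\le\mathbf I/(2x)$.

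Let $M=\mathbf I+X/x\le2\mathbf I$. Since $\Phi(X)=X-\mathbf I$,

$$
\Phi_\delta(M)\le\Phi(M)+\mathbf I/x=M-(\mathbf I-\Phi(\mathbf I)).
$$

Iterating gives $\sum_k\Phi_\delta^k(\mathbf I-\Phi(\mathbf I))\le2\mathbf I$.

The mean number of tests is finite, so almost surely some test never ends. Let $\sigma$ be its starting time. The operator $\mathbf I-\Phi(\mathbf I)$ gives the probability that a test never ends, so the last inequality yields $\mathbb Ee^{\delta\sigma}\le2$.

If a routine is running at time $t$, then $\sigma>t$. If a test is running, its remaining record is conditionally a mixture of the laws $\mathbb P_n$ with weights $\langle\phi_n,\rho(t)\phi_n\rangle$. Every non-target drift crosses the boundary, so the test ends with conditional probability at least $\mathrm{Tr}(P^\perp\rho(t))$. Thus

$$
1-F(t)\le\mathbb P(\sigma>t)\le2e^{-\delta t}.\qquad∎
$$

### 3.2 Comparison with an arbitrary controller

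We now use the routine of $\kappa_0$. For $0<b<1$, set

$$
X=\sum_{k\ge0}b^k\Phi^k(\mathbf I),\qquad x=\|X\|,\qquad \Delta=\sqrt{2Nx}.
$$

**Proposition 3.3.** *For an admissible system of dimension at most $N$ and all $|u|\le1$,*

$$
\|\mathcal A_u(X)\|\le450\,\Delta,\qquad X\le xP^\perp+12\,\Delta\,\mathbf I .
$$

*Proof.* Write $L_k\phi_n=l_{k,n}\phi_n$. The dissipative part of $\mathcal A_v$ multiplies the $(i,j)$ entry by a number with real part $-\frac12\sum_k|l_{k,i}-l_{k,j}|^2$. The Hamiltonian part is skew-adjoint. Therefore $e^{\theta\mathcal A_v}$ contracts $\|\cdot\|_2$. So does $\mathcal T$, by Lemma 2.2.

Let $Z=\mathcal R(X)=\mathbb E_{v,\theta}\,e^{\theta\mathcal A_v}(X)$. Since $b\,\mathcal T(Z)=X-\mathbf I$,

$$
\big(\|X\|_2^2-\|Z\|_2^2\big)+\big(\|Z\|_2^2-\|\mathcal T(Z)\|_2^2\big)\le\|X\|_2^2-\|X-\mathbf I\|_2^2\le2\,\mathrm{Tr}X\le\Delta^2. \tag{2}
$$

Both terms on the left are nonnegative.

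The first term bounds the variance $\mathbb E_{v,\theta}\|e^{\theta\mathcal A_v}(X)-Z\|_2^2$. By **A2**, $\mathcal A_v$ has norm at most $6$ for $\|\cdot\|_2$. Since $e^{6/15}-1<1/2$, for $\theta,\theta'\in[0,1/15]$ we have

$$
\big\|e^{\theta\mathcal A_v}(X)-e^{\theta'\mathcal A_v}(X)\big\|_2=\Big\|\int_{\theta'}^{\theta}e^{r\mathcal A_v}\mathcal A_v(X)\,dr\Big\|_2\ge\tfrac12|\theta-\theta'|\,\|\mathcal A_v(X)\|_2 .
$$

The variance conditional on $v$ is therefore at least $\|\mathcal A_v(X)\|_2^2/(48\cdot15^2)$. Each value of $v$ has probability $1/2$, so

$$
\|\mathcal A_v(X)\|_2\le15\sqrt{96}\,\Delta\le150\,\Delta,\qquad v=0,1 .
$$

The first claim follows from $\mathcal A_u=(1-u)\mathcal A_0+u\mathcal A_1$. We also obtain $\|X-Z\|_2\le10\Delta$.

If $i$ or $j$ is a target index, then $|t_{ij}|^2\le1/2$. The second term in (2) is thus at least $\frac12\|Z-P^\perp ZP^\perp\|_2^2$. The map $A\mapsto A-P^\perp AP^\perp$ is an orthogonal projection, whence

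$$
\|X-P^\perp XP^\perp\|_2\le(10+\sqrt2)\Delta .
$$

This proves the second claim. ∎

*Proof of Theorem 3.1.* Start from an eigenvector of $X$ with eigenvalue $x$. For any controller, Itô's formula and Proposition 3.3 give

$$
x-450\,\Delta t\le\mathbb E\,\mathrm{Tr}(X\rho(t))\le x(1-F(t))+12\,\Delta .
$$

Choose the controller and $t\le2T$ so that $F(t)\ge1/2$. Then $x/2\le(900T+12)\sqrt{2Nx}$, that is,

$$
x\le8N(900T+12)^2 .
$$

Let $b\uparrow1$ and apply Lemma 3.2. ∎

## 4 Limits of stabilization by the simplified filter

**Theorem 4.1.** *There are absolute constants $c,C_0,\ell_0>0$ with the following property. For $N\ge41$ and $T\ge C_0\log N$, there is a family of systems of dimension at most $N$, admissible for $m=1$, $\hat a=0$, $\ell=\ell_0$, such that:*

1. *All members share the basis $\mathscr B$, a one-dimensional target, a single Hermitian channel $L$ of efficiency $1/4$, and the moduli of all entries of $H_1$. Every vector of $\mathscr B$ is cyclic for $H_1$.*
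2. *Each member has a controller with time constant at most $T$.*
3. *For every controller $\kappa$, some member $\Sigma$ has $F(cNT^2)\le1/2$ for some initial state. In particular, $\mathsf T(\kappa,\Sigma)\ge cNT^2/\log4$.*

*The operator $L$ can be chosen either with three eigenvalues independent of $N$ and $T$, or with simple spectrum.*

The first property implies the spectral hypothesis **H0** and the rank hypothesis **H3** of [15]. It also implies that the numbers $\|P_iH_1P_j\|_2^2$, where the $P_i$ are the eigenprojections of $L$, are the same for all members. These numbers define $\Gamma$ in [8, 17]. A simplified-filter feedback designed from the shared data is therefore one controller for the whole family, and the third property applies to it.

**Corollary 4.2.** *Fix $m\ge1$, $\hat a=0$ and $0<\ell\le\ell_0$. Let $\mathfrak C(N,T)$ be the class of admissible systems of dimension at most $N$ for which some controller has time constant at most $T$. For $N\ge41$ and $T\ge C_0\log N$,*

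$$
c\,NT^2\le\inf_\kappa\ \sup_{\Sigma\in\mathfrak C(N,T)}\mathsf T(\kappa,\Sigma)\le C(m,\ell)\,NT^2 .
$$

This follows from Theorems 3.1 and 4.1. For $m>1$, add zero channels, whose records are independent noise and can be included in the seed.

The family hides one weak transition of strength $\varepsilon\asymp1/T$. Its frequency is unknown, and its starting state is one of $D\asymp N$ orthogonal states. We first bound the effect of such a transition, then build the systems, and finally show how to use the transition when it is known.

### 4.1 A sum rule

Let $\Pi$ be an orthogonal projection commuting with all $L_k$. On the reference space of Appendix A, let $H(t)=H(t)^*$ and $V(t)$ be bounded progressively measurable operators with

$$
[H(t),\Pi]=0,\qquad V(t)=\Pi V(t)(\mathbf I-\Pi).
$$

Let $\psi^\nu(t)$ solve the linear equation (6) with Hamiltonian $H+\nu\Pi+V+V^*$, starting from a unit vector in $\ker\Pi$. Let $\varphi(t)$ solve it with Hamiltonian $H$ and the same initial vector. Then $\Pi\varphi(t)=0$.

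**Lemma 4.3.** *For all $t\ge0$,*

$$
\int_{\mathbb R}\mathbb E_0\|\psi^\nu(t)-\varphi(t)\|^2\,d\nu\le2\pi J,\qquad J=\int_0^t\mathbb E_0\|V(r)\varphi(r)\|^2dr .
$$

*Proof.* Allow $\nu$ to be complex. The Picard iterates for $\psi^\nu$ are polynomials in $\nu$ and converge locally uniformly in $L^2$. Hence $f(\nu)=\mathbb E_0\langle\varphi(t),\psi^\nu(t)\rangle$ is entire. Itô's formula gives

$$
\mathbb E_0\|\psi^\nu(t)\|^2=1+2\,\mathrm{Im}\,\nu\int_0^t\mathbb E_0\|\Pi\psi^\nu\|^2dr,\qquad
1-f(\nu)=i\int_0^t\mathbb E_0\langle V\varphi,\Pi\psi^\nu\rangle\,dr. \tag{3}
$$

Thus $|f|\le1$ on the closed lower half-plane, and $q=1-\mathrm{Re}f$ is nonnegative and harmonic there. For real $\nu$, the integrand in the statement equals $2q(\nu)$.

Take $\nu=-iy$ with $y>0$. The first identity in (3) yields

$$
2y\int_0^t\mathbb E_0\|\Pi\psi^{-iy}\|^2dr=1-\mathbb E_0\|\psi^{-iy}(t)\|^2\le1-|f(-iy)|^2\le2q(-iy).
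$$

The second identity and the Cauchy–Schwarz inequality give $q(-iy)^2\le J\,q(-iy)/y$. Hence $y\,q(-iy)\le J$.

A nonnegative harmonic function on a half-plane, continuous up to the boundary, dominates the Poisson integral of its boundary values. Therefore

$$
\frac1\pi\int_{\mathbb R}\frac{y^2}{\nu^2+y^2}\,q(\nu)\,d\nu\le y\,q(-iy)\le J .
$$

Let $y\to\infty$ and use monotone convergence. ∎

### 4.2 Construction of the family

We work in a convenient unit of time and rescale at the end. Let $D=2^n\ge2$ and

$$
\mathcal H=\Big(\mathbb C^8\otimes\big[(\mathbb C^D\otimes\mathbb C^2)\oplus\mathbb C|e\rangle\big]\Big)\oplus\mathbb C|g\rangle,\qquad\dim\mathcal H=16D+9 .
$$

The factors $\mathbb C^8$, $\mathbb C^D$ and $\mathbb C^2$ are the *selector*, the *register* and the *ancilla*. Their bases are indexed by $j\in\mathbb Z_8$, $z\in\{0,\dots,D-1\}$ and $a\in\{0,1\}$. The target is $P=|g\rangle\langle g|$. Let $\Pi$ project onto $(\mathbb C^8\otimes|e\rangle)\oplus\mathbb C|g\rangle$, and let $\Pi_{\rm anc}$ project onto the states with $a=1$.

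Define a permutation $p$ of the register values as follows. For $0\le x<D/2$, set $p(2x)=\lfloor3x/2\rfloor$. Let $p(1)<p(3)<\cdots$ list the remaining values. No value $p(2x)$ is congruent to $2$ modulo $3$, so

$$
p(2x)\le3x/2,\qquad p(2x+1)\le3x+2. \tag{4}
$$

Consider six unitaries on the register and ancilla.

| Unitary | Action |
|---|---|
| $U_0$ | identity |
| $U_1$ | flip the ancilla |
| $U_2$ | swap the ancilla and the last bit of $z$ |
| $U_3$ | $z\mapsto p(z)$ |
| $U_4$ | rotate the $n$ bits of $z$ cyclically |
| $U_5$ | flip the last bit of $z$ |

Write $U_j=e^{-iG_j}$, where $G_j$ has spectrum in $(-\pi,\pi]$. It is a function of $U_j$ and acts on the same factors. Extend it by zero on $|e\rangle$. Likewise, let $e^{-iS}$ be the selector shift $|j\rangle\mapsto|j+1\rangle$, and extend $S$ by zero on $|g\rangle$.

The unknown parameters are $s\in\{0,\dots,D-1\}$ and $\nu\in[1,2]$. For $0<\varepsilon\le1/100$, set

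$$
G_6=\varepsilon\big(|e\rangle\langle s,0|+|s,0\rangle\langle e|\big),\qquad
B=\sum_{j=0}^6|j\rangle\langle j|\otimes G_j+\frac\pi2\big(|g\rangle\langle7,e|+|7,e\rangle\langle g|\big),
$$

and

$$
H_0=S+\nu\Pi,\qquad H_1=B-S,\qquad L=\lambda(P^\perp+\Pi_{\rm anc}),\qquad\eta=\tfrac14 .
$$

The absolute constant $\lambda>0$ and an integer $t_1$ are chosen so that

$$
e^{-\lambda^2t_1/8}+128\lambda^2\le\zeta:=10^{-6}.
$$

The signals are $0$ on the target and $\lambda$ or $2\lambda$ elsewhere.

For $\mathscr B$, use the Fourier basis of the selector, the Hadamard basis of the register and the standard basis of the ancilla, together with $|e\rangle$ and $|g\rangle$. Then $H_0$, $L$ and $P$ are diagonal. The only entries of $H_1$ that depend on $s$ are those coming from $G_6$. They connect $\ker\Pi$ to the range of $\Pi$, so no other term contributes to them. Their modulus is $\varepsilon/(8\sqrt D)$ for every $s$.

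### 4.3 Reaching the target when the model is known

**Lemma 4.4.** *For each $(s,\nu)$ there is a routine of duration at most $C(\log D+1/\varepsilon)$ with $\mathcal R(P)\ge\mathbf I/1156$, where $C$ is absolute.*

*Proof.* First suppose that the state is supported on $|j\rangle\otimes\mathbb C^D\otimes\mathbb C^2$ for a known $j$.

Applying $u=0$ for an integer time at most $7$ moves the selector to any chosen position. With $u=1$ the Hamiltonian is $B+\nu\Pi$, and a selector in position $j\le6$ stays there. By *gate $j$* we mean selecting position $j$ and then applying $u=1$ for one unit of time.

The dissipator has norm at most $2\|L\|^2=8\lambda^2$ for the trace norm. By Duhamel's formula, measurement changes any outcome probability after a gate by at most $64\lambda^2$. Gates 3, 4 and 5 act exactly as $U_3,U_4,U_5$ on the register and preserve the ancilla populations, because $L$ acts only on the ancilla in this subspace.

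*Step 1: erasing one bit.* Apply $u=0$ for time $t_1$. Given the ancilla value $a$, the increment of $Y$ is Gaussian with mean $\lambda(1+a)t_1$ and variance $t_1$. Apply gate 1 if the increment exceeds $3\lambda t_1/2$. After this *reset*, the ancilla equals $1$ with probability at most $e^{-\lambda^2t_1/8}+64\lambda^2$.

Now apply gate 2. The last register bit then equals $1$ with probability at most $\zeta$, for every input state. The whole step acts as the identity on the other $n-1$ bits, and the selector position remains known.

*Step 2: cooling the register.* We alternate erasure with a reversible compression, as in algorithmic cooling [6]. The permutation $p$ is of the type used in [11].

Let $\hat z=\sum_zz|z\rangle\langle z|$. By (4), Step 1 followed by gate 3 maps this observable to an operator bounded by

$$
\sum_x\Big(\frac{3x}2+\zeta(3x+2)\Big)\big(|2x\rangle\langle2x|+|2x+1\rangle\langle2x+1|\big)\le\frac78\hat z+2\zeta\,\mathbf I .
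$$

After $\lceil8\log(D/\zeta)\rceil$ repetitions, the mean of $\hat z$ is at most $17\zeta$. Reset the ancilla once more, and write $s$ into the register using at most $2n$ gates of types 4 and 5.

The population of $|s,0\rangle$ is now at least $1-18\zeta$. Replacing the state by $|s,0\rangle$ changes later probabilities by at most $\sqrt{18\zeta}$.

*Step 3: resonant transfer.* The operator $L$ is scalar on the span of $|s,0\rangle$ and $|e\rangle$, so the evolution there is unitary. The pulse of gate 6 acts as

$$
U=\exp\left(-i\begin{pmatrix}0&\varepsilon\\ \varepsilon&\nu\end{pmatrix}\right),\qquad|U_{21}|=\varepsilon\,\frac{\sin\Omega}{\Omega}\in\Big[\frac\varepsilon2,\varepsilon\Big],\qquad\Omega=\sqrt{\nu^2/4+\varepsilon^2}.
$$

Write $U=D_1R_\alpha D_2$, where $D_1,D_2$ are diagonal unitaries and $R_\alpha$ is a real rotation by an angle $\alpha\in[\varepsilon/2,2\varepsilon]$.

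Between two pulses, move the selector to $0$, apply $u=1$ for a time $w$, and return to $6$. This gives $|e\rangle$ the relative phase $e^{-i\nu(8+w)}$. Choose $w\in[0,2\pi]$ to cancel the relative phase of $D_2D_1$. After $k$ pulses, the population of $|e\rangle$ is $\sin^2(k\alpha)$.

Take $k$ nearest to $\pi/(2\alpha)$. The duration is $O(1/\varepsilon)$ and the population is at least $1-\varepsilon^2$. Replacing the state by $|e\rangle$ changes later probabilities by at most $\varepsilon$.

*Step 4: entering the target.* Gate 7 takes $|e\rangle$ to $|g\rangle$ with error at most $\zeta$. The total failure probability is at most $\sqrt{18\zeta}+\varepsilon+\zeta<1/68$.

*Step 5: arbitrary initial states.* Decompose $\mathcal H$ into the eight spaces $|j\rangle\otimes\mathbb C^D\otimes\mathbb C^2$, the eight lines $\mathbb C|j,e\rangle$, and $\mathbb C|g\rangle$. Let $Q_1,\dots,Q_{17}$ be the projections. For each space we have a routine $\mathcal R_i$ failing with probability at most $1/68$ on it: Steps 1–4, Step 4 alone, or no action.

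With $E_i=\mathcal R_i(P)$, this implies

$$
\|Q_i(\mathbf I-E_i)\|\le\|Q_i(\mathbf I-E_i)^{1/2}\|\le68^{-1/2}.
$$

Any unit vector $\xi$ has $\|Q_i\xi\|\ge17^{-1/2}$ for some $i$, and then

$$
\langle\xi,E_i\xi\rangle\ge\|Q_iE_i\xi\|^2\ge\big(17^{-1/2}-68^{-1/2}\big)^2=\tfrac1{68}.
$$

Choosing one of the $17$ routines uniformly at random proves the lemma. ∎

### 4.4 Proof of Theorem 4.1

Fix a controller and an initial unit vector in $\ker\Pi$. On the reference space, $u$ is the same process for all $(s,\nu)$. Apply Lemma 4.3 with

$$
V_s(t)=\varepsilon u(t)\,|6,e\rangle\langle6,s,0|,\qquad H(t)=S+u(t)H_1-V_s(t)-V_s(t)^* .
$$

Neither $H$ nor $\varphi$ depends on $(s,\nu)$, and $\sum_s\|V_s\varphi\|^2\le\varepsilon^2\|\varphi\|^2$. Since $P\varphi=0$, we have $F_{s,\nu}(t)\le\mathbb E_0\|\psi^\nu(t)-\varphi(t)\|^2$. Consequently,

$$
\frac1D\sum_s\int_1^2F_{s,\nu}(t)\,d\nu\le\frac{2\pi\varepsilon^2t}{D}. \tag{5}
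$$

The right side is at most $1/4$ for $t\le t_0:=D/(8\pi\varepsilon^2)$.

Appendix B gives arbitrarily small perturbations, common to all members, which make every basis vector cyclic and preserve the equality of moduli. They can also give $L$ simple spectrum. By the uniform estimate (7), we may choose them so that the left side of (5) is at most $1/3$ for all controllers and all $t\le t_0$. We may also keep $\mathcal R(P)\ge\mathbf I/1200$ in Lemma 4.4.

Now divide the Hamiltonians by $8$ and $L$ by $\sqrt8$. This multiplies all times by $8$ and makes the systems admissible with $\ell_0=\lambda/(4\sqrt8)$. The first property holds.

Since $\mathcal T(\mathbf I)\le\mathbf I-P/2$, we have $\mathcal R\mathcal T(\mathbf I)\le(1-1/2400)\mathbf I$. Hence

$$
\Phi^{k+1}(\mathbf I)=\mathcal T(\mathcal R\mathcal T)^k(\mathbf I)\le(1-1/2400)^k\,\mathbf I .
$$

By Lemma 3.2, each member has a controller with time constant at most $C_1(\log D+1/\varepsilon)$, where $C_1$ is absolute.

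Choose the largest power of two $D$ with $16D+9\le N$, so that $D\ge N/41$. Set $\varepsilon=2C_1/T$. For $C_0$ large enough, $\varepsilon\le1/100$ and $C_1\log D\le T/2$, which gives the second property. Finally $t_0\ge cNT^2$, and the bound on the average of $F_{s,\nu}$ gives the third. ∎

## 5 An example beyond the QND condition

The conclusion of [15] proposes extending reduced filters to general channels. The next example, a version of the combination lock of reinforcement learning [14], shows that Theorem 3.1 has no such extension. This is so even when the additional dissipation leaves the target invariant.

**Proposition 5.1.** *For every $n\ge1$ there is a family of systems of dimension $3n+1$, differing only in signs of entries of $H_1$, that satisfy **A1**–**A3** with $m=1$, $\hat a=0$, $\ell=1/6$, except that the unmonitored channels are not diagonal. Each member has a controller with time constant $O(n^3\log(2n))$. Every controller has time constant at least $2^n$ on some member.*

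*Proof.* Use the basis $|j,b\rangle$, with $j\in[n]$ and $b\in\mathbb Z_3=\{0,\pm1\}$, together with the target $|g\rangle=|n+1,0\rangle$. Let $G$ have spectrum $\{0,\pm2\pi/9\}$ and satisfy $e^{-3iG}|b\rangle=|b+1\rangle$. For $w\in\{\pm1\}^n$, set

$$
H_0=0,\qquad H_1=\sum_{j\in[n]}w_j|j\rangle\langle j|\otimes G,\qquad L_1=\tfrac12P^\perp,\qquad\eta_1=\tfrac14 .
$$

With $\gamma=1/(24n)$, the unmonitored channels are

$$
\sqrt\gamma\,|j+1,0\rangle\langle j,1|,\qquad\sqrt\gamma\,|1,0\rangle\langle j,-1|,\qquad j\in[n].
$$

The target is absorbing under every control. We unravel the unmonitored channels into jumps that the controller does not see, which does not change $F$.

Suppose $w$ is known. Wait for time $d=\gamma^{-1}\log(8n)$ and guess $j$ uniformly. For $i=j,\dots,n$, apply $u=w_i$ for time $3$ and then wait for time $d$. Coherences between different values of $j$ do not affect the mean populations, so we may treat $j$ as classical.

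Each wait leaves an excitation with probability at most $1/(8n)$. Each pulse is interrupted by a jump with probability at most $3\gamma=1/(8n)$. One round therefore succeeds with probability at least $1/(2n)$ and lasts $O(n^2\log(2n))$. Repeating it gives the stated time constant.

Now fix any controller and start from $|1,0\rangle$. Label a jump out of $|j,b\rangle$ by $w_jb$. The reflection $b\mapsto-b$ changes $G$ into $-G$. In the coordinate $w_jb$, the three-level factor thus has Hamiltonian $uG$ and decays from $\pm1$ to $0$ at rate $\gamma$, whatever $j$ and $w$ are. Before absorption, $Y$ is a Wiener process with drift $1/2$.

The label sequence up to absorption is therefore a stopped version of a process whose law does not depend on $w$. Absorption requires $n$ consecutive labels to spell $w$. The mean number of labels up to time $t$ is at most $\gamma t$, so

$$
2^{-n}\sum_wF_w(t)\le2^{-n}\gamma t .
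$$

At $t=2^{n-1}/\gamma$, some member has $F_w(t)\le1/2$. Its time constant is at least $t/\log4\ge2^n$. ∎

## 6 Conclusion

Under **A1**–**A3**, and in the range of Corollary 4.2, not knowing the Hamiltonians turns a time constant $T$ into a worst-case time constant of order $NT^2$. No choice of feedback law, matrix $\Gamma$ or adaptive estimator based on the shared data of Theorem 4.1 removes this loss.

Two questions remain open. The upper bound is attained by a switching controller, and we do not know whether a smooth feedback of the simplified filter also attains it. Also, in our examples either $H_0$ acts nontrivially inside the eigenspaces of $L$, as allowed in [17], or some non-target eigenvalues of $L$ are close. The optimal order may be smaller when $H_0$ is scalar on eigenspaces that are all uniformly separated.

## Appendix A. Stochastic tools

**Linear form of the dynamics.** We use the standard construction of [3]. Under a reference law with expectation $\mathbb E_0$, let the $Y_k$ and auxiliary processes $Y_k'$ be independent Wiener processes, independent of the seed. Put $B_k=\sqrt{\eta_k}\,Y_k+\sqrt{1-\eta_k}\,Y'_k$. Given a bounded progressively measurable Hamiltonian $H(t)$, consider

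$$
d\psi=\Big(-iH(t)-\tfrac12\sum_kL_k^*L_k\Big)\psi\,dt+\sum_kL_k\psi\,dB_k . \tag{6}
$$

Let $K(t)$ be its propagator for $H(t)=H_0+u(t)H_1$. The mean-one martingale $\mathrm{Tr}(K\rho(0)K^*)$ is the density process of the physical law. The conditional expectation of $K\rho(0)K^*$ given the seed and the record, once normalized, solves (1) under that law.

For a stopping time $\tau$ of the controller, a variable $\chi\ge0$ known at that time, and $X\ge0$,

$$
\mathbb E\big[\chi\mathbf 1_{\{\tau<\infty\}}\mathrm{Tr}(X\rho(\tau))\big]=\mathbb E_0\big[\chi\mathbf 1_{\{\tau<\infty\}}\mathrm{Tr}(K(\tau)^*XK(\tau)\rho(0))\big].
$$

By the strong Markov property under the reference law, the maps of successive tests and routines compose.

**Uniform continuity.** Suppose that the operators of a system are changed by $O(\vartheta)$, with $|\vartheta|\le1$, and let $K_\vartheta$ be the new propagator. The Doob and Gronwall inequalities give

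$$
\mathbb E_0\sup_{r\le t}\|K_\vartheta(r)-K(r)\|^2\le C_t\,\vartheta^2 . \tag{7}
$$

The constant depends on $t$, the dimension and the operator bounds, but not on the controller.

## Appendix B. Enforcing the rank condition

Enumerate the basis of Section 4.2 as $g,\phi_1,\phi_2,\dots$, and set

$$
E_{\rm d}=\sum_nn\,|\phi_n\rangle\langle\phi_n|,\qquad E=E_{\rm d}+\sum_n\big(|\phi_n\rangle\langle g|+|g\rangle\langle\phi_n|\big).
$$

An eigenvector $x$ of $E$ with eigenvalue $\mu$ satisfies $(\mu-n)x_n=x_g$ and $\sum_nx_n=\mu x_g$. If $x_g=0$, at most one $x_n$ is nonzero, and the second equation forces $x=0$. Thus no eigenvector has a zero coordinate. It follows that $E$ has simple spectrum and that every $\xi\in\mathscr B$ is cyclic for $E$.

For $H=H_1+\vartheta E$, the determinant $\det[\xi,H\xi,\dots,H^{\dim\mathcal H-1}\xi]$ is a polynomial in $\vartheta$. Its leading coefficient is the corresponding determinant for $E$, which is nonzero. There are finitely many pairs $(s,\xi)$, so all these determinants are nonzero for small $\vartheta>0$.

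The matrix $E$ vanishes on the entries that depend on $s$, so the moduli remain common to the family. Finally, $L+\vartheta E_{\rm d}$ has simple spectrum for small $\vartheta>0$.
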